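# The Price of Approximate Inference for Thompson Sampling in General Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of a constant inference error for Thompson sampling in general contextual decision problems. We assume only that the prior has bounded information content and that, for each fixed context and every prior, exact Thompson sampling has Bayesian regret $O(T^\beta)$. Let the error be bounded in two $\alpha$-divergences, $\alpha_1\le\alpha_2$, and put $s=\min\{1-\alpha_1,\alpha_2\}$. The worst-case regret is then linear for $s<1$, of order $T/\log T$ for $s=1$, and of order $T^{\max\{\beta,\,s/(2s-1)\}}$ up to logarithms for $s>1$. In particular, no pair of $\alpha$-divergences preserves $\sqrt T$ regret in general. A different exploration rule recovers the exponent $\beta$ from a single bound with $\alpha\le0$, however large that bound is.

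## 1 Introduction

Thompson sampling draws a model from the posterior and plays the action that is best for that model. In most of the models for which it is attractive, the posterior can only be approximated. One would like to know which guarantees for the exact algorithm survive this approximation.

Phan, Abbasi-Yadkori and Domke (2019) posed this question for $k$-armed bandits. They showed that a constant error in one $\alpha$-divergence can cause linear regret, and that forced exploration gives $o(T)$ regret when $\alpha\le0$. Later positive results use two divergences and concern Bernoulli or linear bandits (Huang et al., 2023, 2024). They do not cover the complex models that make approximate inference necessary.

This paper treats arbitrary models, action sets and feedback, using a regret bound for the exact algorithm as a black box. We prove the following.

- **Guarantees for exact sampling transfer to approximate sampling, at a sharp price.** For every pair of $\alpha$-divergences and every constant error, we find the worst-case regret up to logarithmic factors (Theorem 1). A $\sqrt T$ guarantee becomes $T^{2/3}$ under $\chi^2$ bounds in both directions, and $T/\log T$ under KL bounds in both directions. A bounded density ratio preserves the exponent, and a vanishing error adds only its sum over time (Theorem 2).

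- **One divergence with $\alpha\le0$ is enough if exploration is redesigned.** Uniform forced exploration can leave the regret at $T/\log T$. A rule that sees the data only through the approximation attains the exponent of exact inference (Theorem 3).

- **A guarantee for a single prior does not transfer.** An arbitrarily small multiplicative error can turn logarithmic regret into regret $T-3$ (Theorem 4).

## 2 Background and Notation

### 2.1 The General Decision Problem

A parameter $\theta\in\Theta$ is drawn from a prior $\Pi_0$. In round $t$ the learner sees a context $X_t$, chooses an action $A_t$ and observes $Y_t\sim P_\theta(\cdot\mid X_t,A_t)$. Let $\mathcal F_t$ be the history of the first $t$ rounds. Contexts may be chosen adaptively, but $X_t$ is independent of $\theta$ given $\mathcal F_{t-1}$. All spaces are standard Borel, all maps are measurable, and the observation laws have jointly measurable densities with respect to a common $\sigma$-finite measure.

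Action $a$ has regret $\Delta_x(\theta,a)\in[0,1]$ in context $x$. We fix an optimal action $A^*(\theta,x)$, whose regret is zero, and define
$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\Delta_{X_t}(\theta,A_t).$$
This covers structured and contextual bandits and partial monitoring. It also covers episodic reinforcement learning, where an action is a policy and an observation is a trajectory.

### 2.2 Exact and Approximate Thompson Sampling

Let $\Pi_t$ be the law of $\theta$ given $\mathcal F_{t-1}$. Exact Thompson sampling plays $A^*(\theta',X_t)$ with $\theta'\sim\Pi_t$. The approximate version draws $\theta'$ from a distribution $Q_t$ computed from $\mathcal F_{t-1}$ and $X_t$. Any random seed of the inference method is included in $\mathcal F_0$.

Fix a horizon $T$, numbers $K,H\ge1$ and an exponent $\beta\in[1/2,1)$.

**Assumption 1.** For every context $x$, every prior on $\Theta$ and every $n\le T$, exact Thompson sampling with the context held at $x$ has Bayesian regret at most $K^{1-\beta}n^\beta$ over $n$ rounds.

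**Assumption 2.** Under $\Pi_0$ and any policy, the mutual information $I(\theta;\mathcal F_T)$ is at most $H$.

Bubeck and Liu (2013) bound the regret by $14\sqrt{kn}$ for every prior on $k$-armed bandits with rewards in $[0,1]$. So every such contextual bandit, whatever its reward model, satisfies Assumption 1 with $\beta=1/2$ and $K=196k$. Osband et al. (2013) give a bound of this form for tabular episodic reinforcement learning, with a logarithm of $T$ absorbed in $K$.

Assumption 2 holds if the entropy of $\Pi_0$ is at most $H$. For bounded $d$-dimensional parameters with Lipschitz log-likelihood, one can take $H=O(d\log T)$ (see Neu et al., 2022).

### 2.3 The Alpha Divergence

For distributions with densities $p$ and $q$, let
$$D_\alpha(P,Q)=\frac{\int p^\alpha q^{1-\alpha}-1}{\alpha(\alpha-1)},$$
with limits $D_0(P,Q)=\mathrm{KL}(Q,P)$ and $D_1(P,Q)=\mathrm{KL}(P,Q)$. We use two standard facts, the second of which follows from Jensen's inequality:
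$$D_\alpha(P,Q)=D_{1-\alpha}(Q,P),\qquad \mathrm{KL}(P,Q)\le\alpha D_\alpha(P,Q)\quad(\alpha\ge1).\tag{1}$$
A bound on $D_\alpha(\Pi_t,Q_t)$ with large $\alpha$ limits how much $Q_t$ can neglect plausible models. A bound with $\alpha\le0$ limits the weight it can give to implausible ones.

### 2.4 Problem Statement

Given $\alpha_1\le\alpha_2$ and $\epsilon>0$, suppose that in every round
$$D_{\alpha_1}(\Pi_t,Q_t)\le\epsilon\quad\text{and}\quad D_{\alpha_2}(\Pi_t,Q_t)\le\epsilon.\tag{2}$$
Let $W(T)$ be the supremum of $\mathrm{BayesRegret}(T)$ over all problems satisfying Assumptions 1 and 2 and all approximations satisfying (2). How does $W(T)$ depend on $T$, $K$ and $H$?

The case $\alpha_1=\alpha_2$ is the error model of Phan et al. (2019).

## 3 Motivating Example

The following bandit has no contexts and no noise. It shows that control of the error in both directions can still leave the regret almost linear.

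**Example.** An item has an unknown price $\theta\in\{1,\dots,T,\infty\}$. Abstaining pays $1/2$. A bid $i\in\{1,\dots,T\}$ pays $1-i/(4T)$ if $i\ge\theta$, and $0$ otherwise. The best action is to bid $\theta$, or to abstain if $\theta=\infty$.

Exact Thompson sampling does well for every prior. Let $\theta,\theta',\theta''$ be independent posterior draws. The regret in one round is at most $r=\mathbb P(\theta'\ne\theta)$. Since the binary entropy of $p$ is at least $2p(1-p)$, the information gained is at least
$$2\,\mathbb P(\theta''\le\theta'<\theta)\ \ge\ \mathbb P(\theta'<\theta,\ \theta''<\theta)\ \ge\ r^2/4 .$$
The total information is at most $\log(T+1)$. By Cauchy–Schwarz, the regret is at most $2\sqrt{T\log(T+1)}$.

Now take $T$ large, give each finite price prior mass $T^{-3}$, and let
$$Q_t=(1-q)\Pi_t+q\,\delta_{i_t},\qquad q=\frac{\epsilon}{3\log T},$$
where $i_t$ is the lowest price not yet excluded. By convexity, $\mathrm{KL}(Q_t,\Pi_t)\le\epsilon$. Since $Q_t\ge(1-q)\Pi_t$, we also have $D_\alpha(\Pi_t,Q_t)=O(q)$ for every $\alpha>0$.

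If $\theta=\infty$, then with probability at least $1-1/T$ the component $\Pi_t$ never proposes a bid. The other component tries $1,2,3,\dots$ in order, and each attempt costs $1/2$ and excludes one price. The Bayesian regret is therefore at least $(1-T^{-2})(qT-1)/2$, which is of order $\epsilon T/\log T$.

## 4 Regret Analysis When Exact Sampling Works for Every Prior

The answer depends on the two divergences only through the order of the weaker direction,
$$s=\min\{1-\alpha_1,\ \alpha_2\}.$$

**Theorem 1 (Constant Error).** There are constants $c,C>0$, depending only on $\alpha_1,\alpha_2,\epsilon,\beta$, such that the following holds for all $K,H\ge1$ and $T\ge CKH$.

1. If $s<1$, then $cT\le W(T)\le T$.
2. If $s=1$, then
$$\frac{cT}{\log(T/(KH))}\le W(T)\le\frac{CT}{\log(T/(KH))}.$$
3. If $s>1$ and $b=\max\{\beta,\ s/(2s-1)\}$, then
$$c\Big(\frac{KH}{\log T}\Big)^{1-b}T^{b}\le W(T)\le C\ell\,(KH)^{1-b}T^{b},$$
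where $\ell=\log(eT)$ if $\beta=s/(2s-1)$, and $\ell=1$ otherwise.

Thus the exponent $\beta$ is preserved exactly when $s\ge\beta/(2\beta-1)$. For $\beta=1/2$, no finite $s$ suffices. The size of $\epsilon$ affects only the constants.

The loss due to inference already occurs in two-armed contextual bandits. Our examples realize it by under-exploration when $s=\alpha_2$, and by over-exploration when $s=1-\alpha_1$ (Appendix B).

The upper bound is the harder part. The exact and approximate algorithms visit different posteriors, so their runs cannot be compared directly, and Assumption 1 gives no reason why the exact algorithm works. We first turn that assumption into a one-round inequality between regret and information. We then apply the inequality to auxiliary priors built from slices of $\Pi_t$ and $Q_t$ (Appendix A).

The same argument gives two conditions that preserve every exponent. Let $\ell_0=\log(eT)$ if $\beta=1/2$, and $\ell_0=1$ otherwise.

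**Theorem 2 (Bounded Ratio and Vanishing Error).** Suppose Assumptions 1 and 2 hold.

1. If $1/\Lambda\le dQ_t/d\Pi_t\le\Lambda$ in every round, then
$$\mathrm{BayesRegret}(T)\le C_\beta\,\ell_0\,(\Lambda^2KH)^{1-\beta}T^\beta.$$
2. For any approximations and any $\alpha\in\mathbb R$,
$$\mathrm{BayesRegret}(T)\le C_\beta\,\ell_0\,(KH)^{1-\beta}T^\beta+C_\alpha\sum_{t=1}^T\mathbb E\,D_\alpha(\Pi_t,Q_t).$$

For example, an error of order $t^{-1/2}$ in any one $\alpha$-divergence preserves a $\sqrt T$ rate up to a logarithm.

### 4.1 An Algorithm with the Exact Exponent for $\alpha\le0$

Standard variational inference controls only $\alpha=0$. For this case, mixing in uniformly random actions can leave the regret of order $T/\log T$, whatever the mixing schedule (Appendix B.3). Nevertheless, $Q_t$ contains enough information to act well.

Let $\Theta$ be finite, and let $h$ be the Hellinger metric, $h^2(P,P')=1-\int\sqrt{pp'}$. Given $\lambda>0$, do the following in round $t$.

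- For each action $a$, consider the closed Hellinger balls centered at one of the laws $P_\theta(\cdot\mid X_t,a)$. Find a smallest one that contains $P_{\theta'}(\cdot\mid X_t,a)$ with probability more than $1/2$ under $\theta'\sim Q_t$. Call its center $R_a$.
- Draw $A_t$ from a distribution $\rho$ on $\{A^*(\theta',X_t):\theta'\in\Theta\}$ that minimizes
$$\max_{\theta}\ \mathbb E_{a\sim\rho}\Big[\Delta_{X_t}(\theta,a)-\lambda\,h^2\big(P_\theta(\cdot\mid X_t,a),R_a\big)\Big].$$

**Theorem 3 (Forced Exploration).** Let $\Theta$ be finite and let Assumptions 1 and 2 hold. Suppose $D_\alpha(\Pi_t,Q_t)\le\epsilon$ in every round, for some $\alpha\le0$. For a suitable $\lambda$, this algorithm has
$$\mathrm{BayesRegret}(T)\le C_\beta\,\ell_0\,\big(e^{2(1-\alpha)\epsilon}KH\big)^{1-\beta}T^\beta .$$

The algorithm uses past data only through $Q_t$. It must solve an optimization problem over the model class, and we make no claim about its running time.

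## 5 Regret Analysis When Exact Sampling Works for One Prior

Assumption 1 quantifies over all priors. It cannot be replaced by a bound for the prior actually in use, even under the accuracy condition of Theorem 2(1).

**Theorem 4 (Instability).** Let $0<\eta\le1/8$ and $T\ge2$, and suppose $n=\lceil\eta^{-2}\log T\rceil<T$. There is a finite problem without contexts, with a prior of entropy $O(n\log T)$, such that:

1. Exact Thompson sampling has $\mathrm{BayesRegret}(T)\le n+4$.
2. Some approximations with $|dQ_t/d\Pi_t-1|\le4\eta$ have $\mathrm{BayesRegret}(T)\ge T-3$.

In this problem the learner races to identify two hidden objects, and the order in which it finds them decides whether it ever learns the best action. A slight bias reverses the order. Each $\alpha$-divergence is $O(\eta^2)$ throughout.

## 6 Related Work

Phan et al. (2019) introduced the error model and identified over- and under-exploration as the two ways to fail. Part 1 of Theorem 1 is essentially their result, and our lower bounds use the same kind of two-level reweighting.

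Huang et al. (2023) proposed bounding two divergences. With $s>1$, they obtain logarithmic regret for a modified Bayesian UCB rule in Bernoulli bandits. Huang et al. (2024) obtain $\tilde O(d^{3/2}\sqrt T)$ frequentist regret for linear Thompson sampling with $s>1$. There the distribution being approximated is inflated so as to be optimistic with constant probability. Theorem 1 shows that $s>1$ does not preserve the rate for true posteriors in general models. Particular inference methods are analyzed by Mazumdar et al. (2020) and Clavier et al. (2023).

Lu and Van Roy (2017) bounded the regret of ensemble sampling by that of exact Thompson sampling plus an error term. Qin et al. (2022) found a gap in that comparison, which Phan et al. had also used. Theorem 4 shows that no such comparison follows from a per-round divergence bound in general. For linear-Gaussian bandits, Qin et al. prove a bound with error term $\sum_t\sqrt{\mathbb E h_t^2}$, where $h_t$ is the Hellinger error of the action distribution. Theorem 2(2) is linear in the divergence and applies to general models with bounded regret.

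Our proofs borrow several ideas. Charging regret to information is due to Russo and Van Roy (2016), and we use the contextual form of Neu et al. (2022). Change of measure against a reference model in Hellinger distance underlies the lower bounds of Foster et al. (2021, 2023), and Lemma 1 is a variant of their chain rule. The second step in Section 4.1 is their Estimation-to-Decisions rule. The first step is the metric median of Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). Theorem 4 uses the secret sharing scheme of Shamir (1979).

## 7 Conclusion

A bound $T^\beta$ for exact Thompson sampling, valid for all priors, implies a bound $T^{\max\{\beta,s/(2s-1)\}}$ under a constant two-sided inference error of order $s>1$. This exponent cannot be improved, and Section 4.1 shows that the loss can be removed by changing how the approximation is used.

Our results concern Bayesian regret in the worst case over models, so particular models may admit better bounds. The lower bound for $s>1$ uses changing contexts. We do not determine the sharp exponent for $s>1$ when there is only one context.

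## Appendix A. Proof of the Upper Bounds in Theorems 1 and 2

Put $\sigma=1-\beta\in(0,1/2]$ and $z=KH/T$. The constant $C$ may change from line to line.

Fix a context and drop it from the notation. A *reference* is a family of observation laws $R_a$, with densities $r_a$, indexed by the actions. It need not come from any $\theta$. Given a reference, write
$$\Delta(\theta,\theta')=\Delta\big(\theta,A^*(\theta')\big),\qquad d(\theta,\theta')=h^2\big(P_\theta(\cdot\mid A^*(\theta')),\,R_{A^*(\theta')}\big).$$
A measure in place of an argument means integration, so that $\Delta(\mu,\nu)=\iint\Delta(\theta,\theta')\,\mu(d\theta)\,\nu(d\theta')$. Define
$$J(\nu)=\operatorname*{ess\,sup}_{\theta'\sim\nu}\ d(\nu,\theta').$$

The proof has three steps, which Appendix A.4 then sums over time.

- Lemma 1 shows that a model close to the reference keeps its likelihood.
- Lemma 2 uses Assumption 1 to show that a prior with only uninformative actions has small one-round regret.
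- Lemma 3 extends this to a mismatched pair $(\Pi,Q)$.

**Lemma 1.** Run any policy with observations $Y_t\sim R_{A_t}$, and denote the resulting law by $\bar{\mathbb P}$. Let
$$L_t(\theta)=\prod_{i\le t}\frac{p_\theta(Y_i\mid A_i)}{r_{A_i}(Y_i)},\qquad V(\theta)=\bar{\mathbb E}\sum_{t\le n}h^2\big(P_\theta(\cdot\mid A_t),R_{A_t}\big).$$
Then $\bar{\mathbb P}\big(\min_{t\le n}L_t(\theta)<1/4\big)\le12V(\theta)$.

**Lemma 2.** Under Assumption 1, for every reference and every measure $\nu$ of mass at most one,
$$\Delta(\nu,\nu)\le2^{17}K^\sigma\big(J(\nu)+1/T\big)^\sigma.$$

**Lemma 3.** Let Assumption 1 hold and let $\gamma,\Lambda\ge1$. Suppose the probability measures $\Pi,Q$ satisfy
$$\Pi(S)^\gamma\le\Lambda Q(S)\quad\text{and}\quad Q(S)^\gamma\le\Lambda\Pi(S)\quad\text{for all measurable }S.\tag{3}$$
Put $\tau=\min\{\sigma,1/(1+\gamma)\}$. Then for every reference,
$$\Delta(\Pi,Q)\le C_{\sigma,\gamma}\,\ell\,\Big(\Lambda^2K\big(d(\Pi,Q)+1/T\big)\Big)^\tau,$$
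where $\ell=\log(eT)$ if $\sigma=1/(1+\gamma)$, and $\ell=1$ otherwise.

### A.1 Proof of Lemma 1

Let $Z_t=\sqrt{L_t(\theta)}$, so that $Z_0=1$ and $Z_t=Z_{t-1}U_t$, where $U_t$ is the square root of the $t$-th factor. Write $d_t=h^2(P_\theta(\cdot\mid A_t),R_{A_t})$. Given the past and $A_t$, the variable $U_t$ has mean $1-d_t$ and second moment at most one. Hence
$$\bar{\mathbb E}\big[(Z_t-1)^2\mid\mathcal F_{t-1},A_t\big]\le(Z_{t-1}-1)^2+2Z_{t-1}d_t .$$
Stop the process when $|Z_t-1|$ first exceeds $1/2$, or at time $n$. Before stopping we have $Z_{t-1}\le3/2$, so the stopped value satisfies $\bar{\mathbb E}(Z-1)^2\le3V(\theta)$. If $L_t(\theta)<1/4$ for some $t\le n$, then $(Z-1)^2>1/4$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Since $\Delta(\nu,\nu)$ is quadratic and $J(\nu)$ is linear under scaling of $\nu$, it suffices to treat probability measures. Let
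$$\Gamma=\sup_\nu\frac{\Delta(\nu,\nu)}{(J(\nu)+1/T)^\sigma}\le T^\sigma,$$
and assume $\Gamma>0$. Choose $\nu$ such that $g=\Delta(\nu,\nu)$ and $j=J(\nu)+1/T$ satisfy $g\ge\Gamma j^\sigma/2$.

*Small sets carry little of the regret of $\nu$.* Let $\nu(S)=p>0$, and let $\nu_S$ be the restriction of $\nu$ to $S$. The probability measure $\nu'=(\nu+\nu_S/p)/2$ has the same null sets as $\nu$ and satisfies $\nu'\le\nu/p$. Thus $J(\nu')+1/T\le j/p$, and
$$\Delta(\nu_S,\nu)+\Delta(\nu,\nu_S)\le4p\,\Delta(\nu',\nu')\le4p\,\Gamma(j/p)^\sigma\le8g\sqrt p .$$
Consequently,
$$\nu(S)\le1/256\quad\Longrightarrow\quad\Delta(\nu_{S^c},\nu_{S^c})\ge g/2.\tag{4}$$

*Exact sampling from $\nu$ stays bad for about $1/j$ rounds.* Let $n=\lfloor1/(12288j)\rfloor$. Since $j\ge1/T$, we have $n+1\le T$. Run exact Thompson sampling with prior $\nu$ on observations drawn from the reference. In round $t+1$ it samples from
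$$\nu_t=L_t\nu/M_t,\qquad M_t=\int L_t\,d\nu,$$
where we set $\nu_t=\nu$ if $M_t=0$. Note that $\bar{\mathbb E}M_t\le1$.

Each $\nu_t$ is absolutely continuous with respect to $\nu$, so each sampled $\theta'$ has $d(\nu,\theta')\le j$ almost surely. Therefore $\int V\,d\nu\le nj\le1/12288$, and the set $S=\{V>1/48\}$ has $\nu(S)\le1/256$.

Fix $0\le t\le n$ and $\theta,\theta'\notin S$. By Lemma 1 and Markov's inequality, each of the events
$$L_t(\theta)<1/4,\qquad L_t(\theta')<1/4,\qquad M_t>4$$
has $\bar{\mathbb P}$-probability at most $1/4$. Also, when $M_t=0$ we have $L_t=0$ $\nu$-almost everywhere. So for almost every such pair, with the ratio read as zero when $M_t=0$,
$$\bar{\mathbb E}\big[L_t(\theta)L_t(\theta')/M_t\big]\ge\tfrac14\cdot\tfrac1{64}.$$

Now consider the actual Bayesian experiment with $\theta\sim\nu$. The law of its first $t$ rounds is at least the measure $M_t\,d\bar{\mathbb P}$. By (4), its expected regret in round $t+1$ is at least
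$$\bar{\mathbb E}\big[M_t\,\Delta(\nu_t,\nu_t)\big]=\iint\Delta(\theta,\theta')\,\bar{\mathbb E}\Big[\frac{L_t(\theta)L_t(\theta')}{M_t}\Big]\,\nu(d\theta)\,\nu(d\theta')\ \ge\ \frac g{512}.$$

Assumption 1 for $n+1$ rounds now gives $g/512\le(K/(n+1))^\sigma\le(12288Kj)^\sigma$. Hence $\Gamma\le2g/j^\sigma\le1024\sqrt{12288}\,K^\sigma\le2^{17}K^\sigma$. ∎

### A.3 Proof of Lemma 3

Let $I=d(\Pi,Q)+1/T$ and $y=\Lambda^2KI\ge1/T$. We may assume $y\le1$, since $\Delta\le1$. By (3), the density $w=dQ/d\Pi$ exists. Put $\iota(\theta')=d(\Pi,\theta')$, so that $\int\iota\,dQ\le I$.

*Slicing.* For $u,v\in\{1/2,1/4,\dots\}$ define
$$B_u=\{\iota\le\Lambda Iu^{-\gamma}\},\qquad E_v=\{\iota\le I/v,\ \ w\le\Lambda v^{1-\gamma}\},$$
and set $B_1=E_1=\emptyset$. These sets grow as $u$ and $v$ decrease. We claim that
$$\Pi(B_u^c)\le u,\qquad Q(E_v^c)\le2v.\tag{5}$$
The cases $u=1$ and $v=1$ are trivial. Otherwise, Markov's inequality gives $Q(B_u^c)\le u^\gamma/\Lambda$, and (3) yields the first bound. Markov's inequality also gives $Q(\iota>I/v)\le v$. Finally, if $S=\{w>\Lambda v^{1-\gamma}\}$ has $Q(S)>0$, then
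$$Q(S)>\Lambda v^{1-\gamma}\Pi(S)\ge v^{1-\gamma}Q(S)^\gamma.$$
This is impossible for $\gamma=1$ and forces $Q(S)<v$ for $\gamma>1$. So (5) holds.

For $u,v\in\{1,1/2,1/4,\dots\}$, let $\Pi^u$ be the restriction of $\Pi$ to $B_{u/2}\setminus B_u$, and let $Q^v$ be the restriction of $Q$ to $E_{v/2}\setminus E_v$. By (5), $\Pi=\sum_u\Pi^u$ and $Q=\sum_vQ^v$.

*One pair of slices.* By (5), the measure
$$\nu=\frac{\Pi^u}{2u}+\frac{Q^v}{4v}$$
has mass at most one. It satisfies $\nu\le2^\gamma(u^{-1}+\Lambda v^{-\gamma})\Pi$. Also, $\nu$-almost everywhere, $\iota\le2^\gamma I(\Lambda u^{-\gamma}+v^{-1})$. Multiplying these bounds gives
$$J(\nu)+1/T\le C\Lambda^2I\big(u^{-1-\gamma}+v^{-1-\gamma}+(uv)^{-\gamma}\big).$$
Let $\phi(x)=\min\{1,x^\sigma\}$, which is subadditive. Using Lemma 2 and $\Delta(\nu,\nu)\le1$,
$$\Delta(\Pi^u,Q^v)\le8uv\,\Delta(\nu,\nu)\le Cuv\Big[\phi(yu^{-1-\gamma})+\phi(yv^{-1-\gamma})+\phi\big(y(uv)^{-\gamma}\big)\Big].$$

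*Summation.* Since $\phi(x)\le x^\tau$ and $\gamma\tau<1$, the third term contributes at most $Cy^\tau\sum_{u,v}(uv)^{1-\gamma\tau}\le Cy^\tau$. Each of the first two contributes a constant times
$$\sum_u\min\big\{u,\ y^\sigma u^{1-\sigma(1+\gamma)}\big\}.$$
Let $u_0=y^{1/(1+\gamma)}\le y^\tau$. The terms with $u\le u_0$ sum to at most $2u_0$. The others form a geometric progression whose terms lie between $y^\sigma$ and $u_0$, so each is at most $y^\tau$. Their sum is at most $Cy^\tau$ unless the common ratio is one, which happens exactly when $\sigma(1+\gamma)=1$. In that case there are at most $1+\log_2T$ such terms. ∎

### A.4 From One Round to $T$ Rounds

Let $\Delta_t$ be the function $\Delta$ in context $X_t$. Let $\bar d_t$ be the function $d$ for the posterior predictive reference
$$\bar P_{t,a}=\int P_\theta(\cdot\mid X_t,a)\,\Pi_t(d\theta).$$
Consider any policy that plays $A^*(\theta',X_t)$ with $\theta'\sim\rho_t$. Given $\mathcal F_{t-1}$ and $X_t$, the draws $\theta$ and $\theta'$ are independent. Since $h^2\le\mathrm{KL}$, we have $\mathbb E\,\bar d_t(\Pi_t,\rho_t)\le I(\theta;Y_t\mid\mathcal F_{t-1},X_t,A_t)$. The chain rule and Assumption 2 then give
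$$\mathrm{BayesRegret}(T)=\sum_t\mathbb E\,\Delta_t(\Pi_t,\rho_t),\qquad\sum_t\mathbb E\,\bar d_t(\Pi_t,\rho_t)\le H.\tag{6}$$
If (3) holds for $(\Pi_t,Q_t)$ in every round, then Lemma 3, Jensen's inequality and (6) give
$$\mathrm{BayesRegret}(T)\le C\ell\,T(\Lambda^2z)^\tau.\tag{7}$$

**Theorem 2(1)** is (7) with $\gamma=1$.

**Theorem 1(3).** Let $\gamma=s/(s-1)$. By Hölder's inequality and (2), every set $S$ satisfies
$$\Pi_t(S)^{\alpha_2}\le\big(1+\alpha_2(\alpha_2-1)\epsilon\big)\,Q_t(S)^{\alpha_2-1}.$$
Since $\alpha_2/(\alpha_2-1)\le\gamma$, the first half of (3) holds with a constant $\Lambda$. By (1), the second half follows in the same way from $1-\alpha_1\ge s$. Now apply (7), noting that $1-\tau=b$.

**A truncated bound.** For the remaining claims, let $\pi,q$ be the densities of $\Pi_t,Q_t$ with respect to their sum. For $\Lambda>1$ let
$$G=\{1/\Lambda\le q/\pi\le\Lambda\},\qquad\delta_t=\Pi_t(G^c)+Q_t(G^c).$$
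Put $m=\Pi_t(G)$. If $m=0$, then $\Delta_t(\Pi_t,Q_t)\le\delta_t$. Otherwise, with $\mu=\Pi_t(\cdot\mid G)$,
$$\Delta_t(\Pi_t,Q_t)\le\delta_t+\Lambda m^2\Delta_t(\mu,\mu),\qquad m^2\,\bar d_t(\mu,\mu)\le\Lambda\,\bar d_t(\Pi_t,Q_t).$$
Apply Lemma 3 to the pair $(\mu,\mu)$, which satisfies (3) with both constants equal to one. Using $m^{2-2\sigma}\le1$, Jensen's inequality and (6), we get
$$\mathrm{BayesRegret}(T)\le\sum_t\mathbb E\,\delta_t+C\ell_0\,\Lambda^2\,Tz^\sigma.\tag{8}$$

**Theorem 2(2).** Write $D_\alpha(\Pi_t,Q_t)=\int\pi f(q/\pi)$, where $f(1)=f'(1)=0$ and $f''(w)=w^{-1-\alpha}$, taking the limit where $\pi=0$. By convexity, $f(w)\ge f(1/2)>0$ for $w\le1/2$, and $f(w)\ge f(2)(w-1)$ for $w\ge2$. So for $\Lambda=2$ we have $\delta_t\le C_\alpha D_\alpha(\Pi_t,Q_t)$. Substitute this in (8).

**Theorem 1(2).** By (1), both KL divergences are at most a constant $\epsilon'$. The negative part of $q\log(q/\pi)$ has integral at most one, so
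$$\Pi_t(q/\pi>\Lambda)\le Q_t(q/\pi>\Lambda)\le\frac{\epsilon'+1}{\log\Lambda}.$$
Together with the symmetric bound, this gives $\delta_t\le4(\epsilon'+1)/\log\Lambda$.

Regret over $n$ rounds is at most $n$, so Assumption 1 remains true with $\sigma/2$ in place of $\sigma$. For that exponent $\ell_0=1$. Taking $\Lambda=z^{-\sigma/8}$ in (8) gives
$$\mathrm{BayesRegret}(T)\le\frac{CT}{\log(1/z)}+CTz^{\sigma/4}\le\frac{CT}{\log(1/z)}.$$

The upper bound in Theorem 1(1) is trivial. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 1

Here $z=KH/T$ is smaller than a suitable constant. Write $D_\alpha(p,q)$ for the divergence between Bernoulli laws with means $p$ and $q$. Lemma 4 gives a family of problems, and Appendix B.2 chooses its parameters.

**Lemma 4.** Let $0<p,q\le1/2$ and $pq\log(e/p)\le z/4$. There is a problem satisfying Assumptions 1 and 2, and there are approximations with $D_\alpha(\Pi_t,Q_t)\le D_\alpha(p,q)$ for all $\alpha$, such that $\mathrm{BayesRegret}(T)\ge T\max\{p,q\}/16$.

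### B.1 Proof of Lemma 4

Split time into $N=\lceil T/m\rceil$ blocks of length $m=\lceil K/q\rceil$, the last possibly shorter. The context in block $i$ is $i$. The parameter consists of independent Bernoulli$(p)$ bits $\theta_1,\dots,\theta_N$.

In context $i$, a safe arm pays $1/2$ and a risky arm pays $\theta_i$. A risky pull reveals $\theta_i$ with probability $1/K$, and nothing else is ever observed. For $K=1$ this is an ordinary noiseless contextual bandit.

For Assumption 1, hold the context at $i$ and take any prior, with $r=\mathbb P(\theta_i=1)$. Until the bit is revealed, exact sampling loses $r(1-r)$ per round and reveals it with probability $r/K$ per round. Its regret is at most $\min\{n,K\}\le K^{1-\beta}n^\beta$.

For Assumption 2, note that $N\le1+Tq/K$. The entropy of the prior is therefore at most
$$\log2+(T/K)\,pq\log(e/p)\le\log2+H/4\le H.$$

Let $Q_t$ equal $\Pi_t$, except that the current bit is Bernoulli$(q)$ for as long as it is hidden. The divergence is then $D_\alpha(p,q)$ or zero. In any round, the current bit is still hidden with probability at least $(1-q/K)^{K/q}\ge1/4$, independently of its value. In that case the expected regret is
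$$\tfrac12\big(p(1-q)+q(1-p)\big)\ge\max\{p,q\}/4.\qquad∎$$

### B.2 Choice of Parameters

We choose small numbers $0<v\le u$. Set $(p,q)=(u,v)$ if $s=\alpha_2$, and $(p,q)=(v,u)$ otherwise. By (1), condition (2) follows in both cases from
$$D_s(u,v)\le\epsilon\quad\text{and}\quad D_{\alpha'}(u,v)\le\epsilon,$$
where $\alpha'$ is $\alpha_1$ or $1-\alpha_2$, respectively. In both cases $\alpha'\le\min\{s,1-s\}<1$.

For every $\alpha<1$, we have $D_\alpha(u,v)\to0$ as $u\to0$, uniformly in $v\le u$. This follows from $u^\alpha v^{1-\alpha}\le u$ when $\alpha\ne0$, and from $D_0(u,v)\le-\log(1-u)$ when $\alpha=0$. So the condition on $\alpha'$ holds once $u$ is small. Lemma 4 then gives regret at least $Tu/16$, provided that
$$D_s(u,v)\le\epsilon\quad\text{and}\quad uv\log(e/v)\le z/4.\tag{9}$$

- **When $s<1$:** take $u$ to be a small constant, and take $v$ small enough for (9).

- **When $s=1$:** take $v=z^2$ and $u=\epsilon/(2\log(1/z))$. Then $D_1(u,v)\le u\log(1/v)=\epsilon$. The second part of (9) holds for small $z$.

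- **When $s>1$:** let $\gamma=s/(s-1)$, and fix $\lambda\ge1$ with $\lambda^{1-s}\le s(s-1)\epsilon$. Take
$$u=c_0\Big(\frac z{\log(e/z)}\Big)^{1/(1+\gamma)},\qquad v=\lambda u^\gamma,$$
with $0<c_0<1$. For small $z$ we have $v\le u$. Since $u^sv^{1-s}=\lambda^{1-s}$ and $(1-u)^s(1-v)^{1-s}\le1$, we get $D_s(u,v)\le\epsilon$. Moreover,
$$uv\log(e/v)\le\lambda c_0^{1+\gamma}\big(2+\gamma\log(1/c_0)\big)z,$$
which is at most $z/4$ for a small constant $c_0$.

This proves parts 1 and 2, and part 3 when $b=s/(2s-1)$.

For $b=\beta$ we use exact inference in a different problem. Take $\lfloor H\rfloor$ independent fair bits, and present one context per bit in blocks of length $m=\lceil T/\lfloor H\rfloor\rceil$. Then $K\le m\le3T/H$. An action guesses the current bit, and a wrong guess costs $g=(K/m)^\sigma$. After each round the bit is revealed with probability $1/m$, and nothing else is observed.

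With the context held fixed, the regret is at most $g\min\{n,m\}\le K^\sigma n^{1-\sigma}$, so both assumptions hold. In any round the current bit is hidden with probability at least $(1-1/m)^{m-1}\ge1/e$. The total regret is thus at least $Tg/(2e)\ge cTz^\sigma$. ∎

### B.3 Uniform Forced Exploration

Use the problem of Appendix B.1 with $K=1$, blocks of length one, $p=T^{-2}$ and $q=\epsilon/(2\log T)$. For large $T$, the prior has entropy at most one and $\mathrm{KL}(Q_t,\Pi_t)\le q\log(1/p)=\epsilon$. Mixing in a uniformly random arm keeps the probability of the risky arm at least $q$. The regret is therefore at least $Tq/4$ for every mixing schedule.

## Appendix C. Proof of Theorem 3

We first show that $R_a$ predicts almost as well as the exact posterior, and then bound the value of the optimization problem.

By (1), $\mathrm{KL}(Q_t,\Pi_t)\le\epsilon'=(1-\alpha)\epsilon$. If $Q_t(S)\ge1/2$, data processing gives $\epsilon'\ge\frac12\log(1/\Pi_t(S))-\log2$. Hence
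$$Q_t(S)\ge1/2\quad\Longrightarrow\quad\Pi_t(S)\ge\kappa:=e^{-2\epsilon'}/4.\tag{10}$$

Fix $t$ and $a$, and abbreviate $P_\theta=P_\theta(\cdot\mid X_t,a)$. Let
$$e_a=\int h^2(P_\theta,\bar P_{t,a})\,\Pi_t(d\theta),\qquad r=\sqrt{e_a/\kappa}.$$
The set $\{\theta:h(P_\theta,\bar P_{t,a})>r\}$ has $\Pi_t$-mass strictly less than $\kappa$. By (10), the ball of radius $r$ around $\bar P_{t,a}$ has $Q_t$-mass more than $1/2$. So does the ball of radius $2r$ around any $P_\theta$ inside it.

The ball chosen by the algorithm therefore has radius at most $2r$. It meets the ball around $\bar P_{t,a}$, since both have mass more than $1/2$. Thus $h(R_a,\bar P_{t,a})\le3r$, and
$$\int h^2(P_\theta,R_a)\,\Pi_t(d\theta)\le2e_a+18r^2\le20e_a/\kappa .$$
Let $d_t$ be the function $d$ for the reference $(R_a)$, and represent the algorithm's choice by a distribution $\rho_t$ on $\Theta$. By (6),
$$\sum_t\mathbb E\,d_t(\Pi_t,\rho_t)\le20H/\kappa.\tag{11}$$

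Put $\eta=H/(\kappa T)\ge1/T$ and $\lambda=C_{\sigma,1}\,\ell_0K^\sigma\eta^{\sigma-1}$. For every distribution $\nu$, Lemma 3 with $\Pi=Q=\nu$ gives
$$\Delta_t(\nu,\nu)\le C_{\sigma,1}\,\ell_0K^\sigma\big(d_t(\nu,\nu)+\eta\big)^\sigma\le\lambda\big(d_t(\nu,\nu)+\eta\big).$$
By the minimax theorem, and by choosing $\rho=\nu$ in the inner minimum,
$$\min_\rho\max_\nu\,(\Delta_t-\lambda d_t)(\nu,\rho)=\max_\nu\min_\rho\,(\Delta_t-\lambda d_t)(\nu,\rho)\le\lambda\eta .$$
In particular, $\Delta_t(\Pi_t,\rho_t)\le\lambda\eta+\lambda d_t(\Pi_t,\rho_t)$. Summing over $t$ and using (11),
$$\mathrm{BayesRegret}(T)\le21\lambda\eta T=21\,C_{\sigma,1}\,\ell_0\,(KH/\kappa)^\sigma T^{1-\sigma}.\qquad∎$$

## Appendix D. Proof of Theorem 4

*The problem.* Let $\mathbb F$ be a finite field with $T^3\le|\mathbb F|\le2T^3$, and let $m=\lceil(1/2-\eta)n\rceil$. The parameter $\theta=(f_0,f_1,j,\omega)$ has independent uniform components:

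- $f_0$ is a polynomial over $\mathbb F$ of degree less than $m$;
- $f_1$ is a polynomial of degree less than $n+1-m$;
- $j\in\{0,1\}$ and $\omega\in\mathbb F$.

The entropy is $(n+2)\log|\mathbb F|+\log2=O(n\log T)$.

An action is a tuple $(f_0',f_1',j',\omega')$ of the same form. Its reward is $\mathbf 1\{\omega'=\omega\}$, and we set $A^*(\theta)=\theta$. If $f_0'=f_0$ and $f_1'\ne f_1$, the observation reveals $\theta$. Otherwise it consists of the reward and an evaluation $(\xi,f_{j'}(\xi))$ at a fresh uniform point $\xi\in\mathbb F$.

Until $\theta$ is revealed, $j$ remains a fair bit under the posterior. During that time, let $Q_t$ reweight $\Pi_t$ so that $j=0$ has probability $1/2-2\eta$. The density ratio is $1\pm4\eta$. Afterwards let $Q_t=\Pi_t$.

*Three unlikely events.* Call a polynomial *determined* once the observed evaluations specify it uniquely. Call a round *lucky* if $\theta$ has not yet been revealed and the action correctly guesses $\omega$ or an undetermined polynomial.

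1. Under either algorithm, a lucky round occurs with probability at most $3T/|\mathbb F|$. To see this, extend the policy arbitrarily to impossible histories, and couple the run with a simulation that always returns reward zero and an evaluation. The two agree until the first lucky round or revelation. In the simulation, $\omega$ and each undetermined polynomial are conditionally uniform on at least $|\mathbb F|$ values, so a union bound applies.

2. The first $n$ evaluation points contain a repetition with probability at most $n^2/|\mathbb F|\le1/T$.

3. Until revelation, the sampled bits $j'$ agree with an i.i.d. sequence. Let $N_0$ count the zeros among its first $n$ terms. By Hoeffding's inequality, except with probability $e^{-2\eta^2n}\le T^{-2}$, we have $N_0\ge m$ under exact sampling and $N_0<m$ under approximate sampling.

For each algorithm the total failure probability is at most $4/T^2+1/T\le3/T$. Suppose that no failure occurs.

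*Exact sampling.* If $\theta$ is still hidden after $n$ rounds, then $f_0$ is determined. The polynomial $f_1$ has at most $n-m$ evaluations and is not determined. The next sample has $f_0'=f_0$, and it has $f_1'\ne f_1$ because the round is not lucky. So $\theta$ is revealed by round $n+1$, and no regret is incurred afterwards. Including failures, the expected regret is at most $n+4$.

*Approximate sampling.* The polynomial $f_0$ stays undetermined for the first $n$ rounds, so $\theta$ is not revealed during them. By then $f_1$ has at least $n+1-m$ evaluations and is determined. Every later sample has $f_1'=f_1$, so $\theta$ is never revealed. No round is lucky, and hence every reward is zero. The expected regret is at least $T(1-3/T)=T-3$. ∎
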